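# The limits of Fourier–Motzkin elimination for the warehouse problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolsey and Yaman found the convex hull of the warehouse problem with fixed costs by projecting a unit flow formulation. They kept the Fourier–Motzkin elimination compact with variables that stand for minima. We study how far this method extends. Its output is always a *min-description*, built from affine functions by minima and nonnegative combinations.

We add constant limits $C$ and $D$ on the purchases and sales of a period. Fix integer data with $C$ and $D$ coprime, $C\ge 621$ and warehouse capacity at least $3C+D$. Then the $n$-period hull has a unit flow formulation of size $O(n)$, but its smallest min-description has size $2^{\Theta(n)}$. An exponential lower bound also holds for lot-sizing with unit demands and a fixed integer capacity $C\ge621$.

The method does give linear size for integer systems with bounded bandwidth and bounded subdeterminants, and neither condition can be dropped. As a by-product, we obtain polytopes with at most $N$ facets whose support functions require input-convex maxout networks of size $2^{\Omega(N)}$.

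**Keywords:** Warehouse problem; Convex hull; Fourier–Motzkin elimination; Extended formulation; Lot-sizing; Lower bounds

## 1. Introduction

In the warehouse problem of Cahn [1], a trader buys, stores and sells one product over $n$ periods. The warehouse holds at most $B$ units and initially contains $S$ units. Let $x_t$, $y_t$ and $s_t$ be the purchase, the sale and the closing stock of period $t$. We write $[i,j]=\{i,\dots,j\}$ and $x_{[i,j]}=x_i+\dots+x_j$. The constraints are

$$
s_0=S,\qquad s_t=s_{t-1}+x_t-y_t,\qquad 0\le y_t\le s_{t-1},\qquad s_t\le B,\qquad x_t\ge0\qquad t\in[1,n]. \tag{1}
$$

Wolsey and Yaman [2] described the convex hull for three variants with fixed costs. They start from a unit flow formulation and remove the flow variables by Fourier–Motzkin elimination. Whenever two inequalities differ only in their right-hand sides, a new variable records the smaller side, for example $\min\{x_t,(B-S)z_t\}$, where $z_t$ is the set-up variable. In this way $O(n)$ expressions encode an exponential family of inequalities, together with its separation algorithm.

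They proposed this approach for other problems, and named constant capacities and time-varying stock bounds as natural extensions. In [3] they carried it out for certain constant capacity path sets.

Compact extended formulations are known for much more general models. Examples are constant capacity lot-sizing (Pochet and Wolsey [4]), warehouse problems with bounded trades (Bansal and Günlük [5]) and dynamic programs of polynomial size (Martin et al. [6]). In the original variables, the inequalities for capacitated lot-sizing [4,7] and for storage with rate limits [8] give partial descriptions.

One might expect a sufficiently careful elimination to complete such descriptions, at least when the stock takes a bounded number of values. We show that it cannot do so compactly. This holds whatever extended formulation is used, in whatever order the variables are eliminated, and however redundant inequalities are removed.

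The proof has three steps.

1. We give a condition under which each facet in a family needs an expression of its own.
2. We verify the condition for a cone defined by four continued fraction recurrences.
3. We locate this cone in a section of the hull of a warehouse with fixed data.

The closest lower bounds come from circuit complexity. Jerrum and Snir [9] treat $(\min,+)$ circuits, which have no real multipliers and must compute a prescribed function. Oliveira and Pudlák [10] and Göös et al. [11] separate monotone circuits from models based on linear programming and linear algebra, using Boolean functions and systems of unbounded width.

Up to sign, our descriptions are input-convex maxout networks. Hertrich and Loho [12] bound the size of such networks from below by extension complexity, which is only linear for our sets. Valerdi [13] and Bakaev et al. [14] bound their depth through the behaviour of triangles and indecomposable polytopes under Minkowski sums. Our first step is related to Valerdi's argument for complete subgraphs. It bounds size, needs only the sign of the output, and does not require the facets to be adjacent. We know of no earlier exponential bound in this model for a system of bounded width.

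### 1.1. Three variants with rate limits

Let $C$ and $D$ be the largest purchase and the largest sale allowed in one period. We add these limits to the variants of [2].

- $X_1$ has set-ups for purchases. It is given by (1), $x_t\le Cz_t$, $y_t\le D$ and $z_t\in\{0,1\}$.
- $X_2$ also has set-ups for sales: $y_t\le Dw_t$ and $w_t\in\{0,1\}$.
- $X_3$ is the subset of $X_2$ with $z_t+w_t\le1$ for all $t$.

We also consider the lot-sizing set with unit demands,

$$
L_n=\{(x,z)\in\mathbb R^n_+\times\{0,1\}^n:\ x_{[1,t]}\ge t,\ x_t\le Cz_t\ \text{ for } t\in[1,n]\}.
$$

It can be read as a warehouse with constant capacity purchases, no sales and a time-varying lower bound on the stock.

**Definition.** A *min-description* of a polyhedron $P$ is a sequence of functions $\pi_1,\dots,\pi_r$ with $P=\{\xi:\pi_r(\xi)\ge0\}$, in which each $\pi_i$ is the minimum of a nonempty finite list of *terms*

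$$
\alpha(\xi)+\sum_{j<i}\lambda_j\pi_j(\xi),\qquad \alpha \text{ affine},\quad \lambda_j\ge0. \tag{2}
$$

Its *size* is the total length of the lists. The coefficients may be arbitrary real numbers.

Consider the elimination of $v$ from a system $Mv\le\beta(\xi)$ with $\beta$ affine. Every right-hand side is a term, and nonnegative combinations preserve this form. To *merge* inequalities with a common left-hand side is to replace their right-hand sides by a new variable equal to their minimum. Once $v$ has disappeared, a last merge leaves $0\le\pi_r$. So the method of [2] always produces a min-description.

The definition also covers separation by dynamic programming. Suppose the inequalities describing $P$ correspond to the paths of a fixed acyclic network whose arc lengths are affine in $\xi$. Then the shortest path recursion is a min-description with one term per arc.

Our main results are as follows.

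**Theorem 1.** *Fix integers $C\ge621$, $D\ge1$, $B\ge3C+D$ and $0\le S\le B$, with $\gcd(C,D)=1$. For $i=1,2,3$, the polytope $\operatorname{conv}(X_i)$ has a unit flow formulation of size $O(n)$, and its smallest min-description has size $2^{\Theta(n)}$. The implied constants depend on the fixed data.*

**Theorem 2.** *Let $C\ge621$, $m\ge2$ and $n\ge(4m+4)C+1$ be integers. Every min-description of $\operatorname{conv}(L_n)$ has size greater than $2^{m/4}$.*

The next result gives a class of systems on which the method succeeds. Say that a matrix has *width* $\omega$ if the nonzero entries of each row lie in $\omega$ consecutive columns.

**Theorem 3.** *Let $M$ be an integer $m\times k$ matrix of width $\omega$ whose subdeterminants have absolute value at most $\Delta$, where $k,\omega,\Delta\ge1$. For affine $\beta$, elimination with merging gives a min-description of $\{\xi: Mv\le\beta(\xi)\text{ for some }v\}$ of size at most $m+k(2\Delta+1)^{2\omega}$.*

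Proposition 5 below shows that bounded width and bounded entries do not suffice. Total unimodularity alone does not suffice either.

**Theorem 4.** *Consider the complete undirected graph on $\{s,t\}\cup[1,q]$. Let $P_q$ be the set of capacity vectors that admit a unit flow from $s$ to $t$. The smallest min-description of $P_q$ has size $2^{\Theta(q)}$.*

Hertrich and Loho [12] prove that the extension complexity of a polytope is at most twice the number of units in any input-convex rank-2 maxout network computing its support function. Such a unit takes the maximum of two expressions, each linear in the input and in earlier units, with nonnegative weights on the units. Their inequality has no subexponential converse.

**Corollary 1.** *For each $m\ge2$ there is a polytope with at most $16m$ facets for which every such network has more than $2^{m/4-1}$ units.*

Section 2 gives the unit flow formulations and constructs the face that we need. Section 3 proves the size bounds, and Section 4 discusses their scope.

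## 2. Unit flow formulations and the extreme points of a face

**Remark 1.** Let $\Phi$ be an affine map. Substituting $\Phi$ into a min-description of $P$ gives a min-description of $\Phi^{-1}(P)$ of the same size. A face of $P$ is the intersection of $P$ with the affine hull of that face. Hence lower bounds pass from faces and affine sections to $P$.

**Proposition 1.** *For fixed integer data, $\operatorname{conv}(X_i)$ has a unit flow formulation with $O(n)$ arcs and a min-description of size $2^{O(n)}$.*

**Proof.** Fix the binary variables and introduce the slacks $s_{t-1}-y_t$. The remaining constraints form a network flow system with integer data, so the extreme points of $\operatorname{conv}(X_i)$ are integral.

Take a node for each period and each stock level in $[0,B]$, and an arc for each feasible integer decision. The paths from the initial state to the last layer are the integer points of $X_i$. This gives the formulation.

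A flow polytope with $O(n)$ arcs has $2^{O(n)}$ faces, and so does any affine image of it. List the facet inequalities of the image, and both signs of its equations, in a single minimum. □

For a matrix $A$ with column set $J$, define the cone

$$
K(A)=\{(p,q)\in\mathbb R^J\times\mathbb R^J:\ Av=0,\ -p\le v\le q\ \text{ for some } v\}.
$$

We now find such cones in the lot-sizing polytope. The construction is in the spirit of universality results such as [15]. What matters here is that the capacity need not grow with the number of rows.

**Proposition 2.** *Let $A$ be a nonnegative integer matrix with row set $[1,R-1]$ and column sums at most $\sigma$. Suppose that the positive entries of each column $j$ occupy a nonempty interval $[f_j+1,l_j-1]$, and call $[f_j,l_j]$ its span. Suppose also that the columns can be coloured with $\chi$ colours so that columns of equal colour have disjoint spans.*

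*Let $C>\chi(2\sigma+1)$ be an integer and $n=(R+1)C+1$. Then $\operatorname{conv}(L_n)$ has a face $F$ such that*

*(i) $x_{[1,t]}-t\le2C-2$ on $F$ for all $t$;*

*(ii) for some affine map $\Phi$ into $\operatorname{aff}(F)$, the polyhedron $\Phi^{-1}(F)$ coincides with $K(A)$ near the origin.*

**Proof.** We choose weights that expose a face, list its extreme points, and compute their affine dependencies.

*The weights.* Give each colour its own *zone* of $2\sigma+1$ consecutive integers in $[1,C-1]$. Put $A_{0j}=A_{Rj}=0$. Let $e_{j,f_j}$ be the first integer in the zone of column $j$, and set

$$
e_{j,k+1}=e_{jk}+A_{kj}+A_{k+1,j}\qquad k\in[f_j,l_j-1].
$$

These numbers increase strictly and stay in the zone. For $k\in[0,R]$, let $J_k$ be the set of columns whose span contains $k$. Their zones are distinct. Let

$$
E_k=\{e_{ji}: j\in J_k,\ i\in[f_j,l_j],\ |i-k|\le1\}.
$$

For $e\in[1,C-1]$ define

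$$
h_k(e)=\sum_{j\in J_k}\big(A_{kj}-|e-e_{jk}|\big)^+ +\tfrac13\,\mathbf 1[e\notin E_k],\qquad h_{R+1}(e)=0 .
$$

We call the summands *tents*. A tent is identically zero if $k\in\{f_j,l_j\}$. Otherwise it is positive at $e_{jk}$, and it vanishes except strictly between $e_{j,k-1}$ and $e_{j,k+1}$. Thus $h_k\ge0$, and its zeros are exactly

$$
e^-_{jk}=e_{j,\max\{k-1,f_j\}}\quad\text{and}\quad e^+_{jk}=e_{j,\min\{k+1,l_j\}},\qquad j\in J_k .
$$

Put $\gamma_k(0)=0$ and $\gamma_k(e)=e+h_k(e)-h_{k+1}(e)$ for $e\in[1,C-1]$. We claim that $\gamma_k$ is nondecreasing, and that its level sets are the intervals

$$
I_{jk}=[e_{jk},e_{j,k+1}]\qquad\text{with } f_j\le k<l_j,
$$

together with the remaining singletons.

On $I_{jk}$ the two indicator terms cancel. With $e=e_{jk}+i$ we get

$$
\gamma_k(e)=e+(A_{kj}-i)^+-(i-A_{kj})^+=e_{jk}+A_{kj}.
$$

Now take a unit step in $[1,C-1]$ that lies in no $I_{jk}$. Along it the tents of $h_k$ do not decrease and those of $h_{k+1}$ do not increase, so $\gamma_k$ increases by at least $1/3$. Finally, all tents vanish at $1$, so $\gamma_k(1)\ge2/3$. This proves the claim.

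Write $\lceil e\rceil_k$ for the largest element of the level set of $\gamma_k$ that contains $e$.

*The extreme points.* For $k\in[0,R]$, let *block* $k$ consist of the periods $t(k,\delta)=(k+1)C+1-\delta$ with $\delta\in[0,C-1]$. The blocks partition $[2,n]$. The inequalities $z_{[1,kC+1]}\ge k+1$ are valid, so the following equations define a face:

$$
\begin{aligned}
z_{[1,kC+1]}&=k+1 && k\in[0,R+1],\\
x_t&=Cz_t && t\notin\{kC+1:k\in[0,R]\},\\
z_{t(k,\delta)}&=0 && \delta\ne\lceil\delta\rceil_k .
\end{aligned} \tag{3}
$$

For $t$ in block $k$ we have $x_{[1,t]}\le(k+2)C$ and $t\ge kC+2$. Together with $x_1\le C$, this gives (i) on the face (3).

For fixed $z$, the constraints of $L_n$ have an interval matrix, so it is enough to consider integer points. An integer point satisfying (3) has a set-up in period 1 and exactly one in each block $k$, say in period $t(k,\delta_k)$.

Let $d_k=(k+1)C-x_{[1,kC+1]}$ be the capacity left unused before block $k$. The demand preceding period $t(k,\delta_k)$ must be met, so $0\le d_k\le\delta_k$. If $\delta_k>0$ and $k<R$, the batch in block $k$ is full and $d_{k+1}=d_k$. Hence either all $d_k$ vanish, or there are $\kappa\in[0,R]$ and $e\in[1,C-1]$ such that $d_k=0$ for $k<\kappa$ and $d_k=e$ for $k\ge\kappa$.

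Consider the affine function

$$
\Gamma=\sum_{k=0}^R\Big(\sum_{\delta}\gamma_k(\delta)z_{t(k,\delta)}-d_k\Big).
$$

In the first case $\Gamma\ge0$, with equality exactly when all $\delta_k=0$. In the second case

$$
\Gamma\ge\sum_{k\ge\kappa}(\gamma_k(e)-e)=h_\kappa(e)\ge0 .
$$

So (3) and $\Gamma=0$ define a face $F$. It is the convex hull of the following feasible points:

- the point $\xi^0$, with $d_k=\delta_k=0$ for all $k$;
- for each $\kappa\in[0,R]$ and each zero $e$ of $h_\kappa$, the point $\xi^{\kappa,e}$, with $d_k=\delta_k=0$ for $k<\kappa$ and $d_k=e$, $\delta_k=\lceil e\rceil_k$ for $k\ge\kappa$.

*The dependencies.* Under (3), all coordinates are affine functions of the $d_k$ and of the $z_{t(k,\delta)}$ with $\delta>0$. Give the points $\xi^{\kappa,e}$ real weights $\mu(\kappa,e)$, set $\mu=0$ elsewhere, and put $\nu_k(e)=\sum_{\kappa\le k}\mu(\kappa,e)$. Then $\sum\mu(\kappa,e)(\xi^{\kappa,e}-\xi^0)=0$ if and only if, for every $k$,

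- (a) $\nu_k$ sums to zero on each level set of $\gamma_k$;
- (b) $\sum_e e\,\nu_k(e)=0$.

We claim that (a) holds for all $k$ if and only if there is $v\in\mathbb R^J$ with

$$
\mu(k,e^+_{jk})=-\mu(k,e^-_{jk})=(-1)^kv_j\qquad j\in J_k. \tag{4}
$$

Writing $\mathbf 1_e$ for a unit vector, summation of (4) gives

$$
\nu_k=(-1)^k\sum_{j:\,f_j\le k<l_j}v_j\big(\mathbf 1_{e_{j,k+1}}-\mathbf 1_{e_{jk}}\big), \tag{5}
$$

which satisfies (a). For the converse we prove (4) and (5) by induction on $k$, working in the zone of each $j\in J_k$.

If $k=f_j$, then $\nu_{k-1}$ vanishes on the zone. The two new weights lie in $I_{jk}$, so they are opposite, and this defines $v_j$.

If $k>f_j$, then $\nu_{k-1}=(-1)^kv_j(\mathbf 1_{e_{j,k-1}}-\mathbf 1_{e_{jk}})$ on the zone. The point $e^-_{jk}=e_{j,k-1}$ is a singleton level set of $\gamma_k$, while $e^+_{jk}$ lies in the level set of $e_{jk}$. So (a) forces the two values in (4), and (5) follows. This proves the claim.

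By (5), condition (b) says that $\sum_j(A_{kj}+A_{k+1,j})v_j=0$ for $k\in[0,R-1]$. Since row $0$ is zero, this is equivalent to $Av=0$.

Let $\Omega_j^+$ and $\Omega_j^-$ be the sets of points that receive the weights $v_j$ and $-v_j$ in (4). Each has $l_j-f_j+1$ elements. Define

$$
\Phi(p,q)=\xi^0+\sum_j\Big(p_j\sum_{\xi\in\Omega_j^+}(\xi-\xi^0)+q_j\sum_{\xi\in\Omega_j^-}(\xi-\xi^0)\Big).
$$

The representations of $\Phi(p,q)-\xi^0$ are exactly those with weights $p_j+v_j$ on $\Omega^+_j$ and $q_j-v_j$ on $\Omega_j^-$, where $Av=0$. Therefore $\Phi(p,q)\in F$ if and only if $(p,q)\in K(A)$ and $\sum_j(l_j-f_j+1)(p_j+q_j)\le1$. This proves (ii). □

## 3. Proof of the size bounds

### Terms used by a facet

Fix a min-description of a full-dimensional polyhedron $P$. Let $F$ be a facet, defined by $\ell_F\ge0$. Choose points outside $P$ that converge to a point $\bar\xi$ in the relative interior of $F$. After passing to a subsequence, we can select for each $\pi_i$ one term that attains its minimum at all these points.

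Keeping only the selected terms turns each $\pi_i$ into an affine function $\pi_i^F$. By induction, $\pi_i^F\ge\pi_i$ everywhere, with equality at the chosen points.

Declare $\pi_r$ *active* for $F$. If $\pi_i$ is active, we say that $F$ *uses* its selected term, and we declare active every variable with a positive coefficient in that term.

**Proposition 3.** *The function $\pi_r^F$ is a positive multiple of $\ell_F$. If $\pi_i$ is active for two facets $F$ and $G$, then $\pi_i^F-\pi_i^G$ vanishes on $F\cap G$.*

**Proof.** The function $\pi_r^F$ is nonnegative on $P$ and negative at the chosen points. So it vanishes at $\bar\xi$ without being identically zero. This proves the first statement, and it follows that $\pi_r^F=\pi_r=0$ on $F$.

Suppose that $\pi_i^F=\pi_i$ on $F$, and let (2) be the selected term. On $F$ we have

$$
\pi_i\le\alpha+\sum_j\lambda_j\pi_j\le\alpha+\sum_j\lambda_j\pi_j^F=\pi_i^F=\pi_i .
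$$

Hence $\pi_j^F=\pi_j$ on $F$ whenever $\lambda_j>0$. By downward induction, every active variable satisfies $\pi_i^F=\pi_i$ on $F$. Applying this to both $F$ and $G$ gives the second statement. □

**Proposition 4.** *Let $\mathcal F$ be a set of at least two facets. For distinct $F,G\in\mathcal F$, let $\psi_{FG}$ be a linear functional on affine functions with $\psi_{FG}(\ell_F)\ne0$ and $\psi_{FG}(\ell_G)=0$. Suppose that*

$$
\psi_{FG}(\pi_i^F-\pi_i^G)=\psi_{FG'}(\pi_i^F-\pi_i^{G'}) \tag{6}
$$

*whenever $\pi_i$ is active for three distinct facets $F,G,G'\in\mathcal F$. Then the description has size at least $|\mathcal F|$.*

**Proof.** It suffices to show that each $F\in\mathcal F$ uses a term that no other member of $\mathcal F$ uses. Suppose that some $F$ does not. We show by induction on $i$ that $\psi_{FG}(\pi_i^F-\pi_i^G)=0$ whenever $\pi_i$ is active for $F$ and for another $G\in\mathcal F$.

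The term of $\pi_i$ used by $F$ is also used by some $G'\ne F$ in $\mathcal F$. Its affine part cancels in the difference, so

$$
\pi_i^F-\pi_i^{G'}=\sum_{j<i}\lambda_j(\pi_j^F-\pi_j^{G'}).
$$

Every $\pi_j$ with $\lambda_j>0$ is active for both facets. By induction, $\psi_{FG'}$ vanishes on this sum, which may be empty. If $G=G'$ this is the assertion, and otherwise the assertion follows from (6).

For $i=r$, Proposition 3 and $\psi_{FG}(\ell_G)=0$ now give $\psi_{FG}(\ell_F)=0$, a contradiction. □

### A cone of bounded width

Fix $m\ge2$. We define a matrix $H$ whose rows correspond to $4m$ unknowns and whose columns are linear forms in these unknowns.

Four of the unknowns form a matrix $U=(U_{ij})_{i,j\in\{0,1\}}$. Each column and each row of $U$ starts a *chain* $u_0,u_1,\dots,u_{m+1}$:

- vertical chain $i$ has $(u_0,u_1)=(U_{0i},U_{1i})$;
- horizontal chain $i$ has $(u_0,u_1)=(U_{i0},U_{i1})$.

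In each chain, $u_2,\dots,u_m$ are new unknowns and $u_{m+1}=0$. The $8m$ columns of $H$ are the forms

$$
u_{t-1}+c\,u_t+u_{t+1}\qquad t\in[1,m],\ c\in\{2,3\}, \tag{7}
$$

taken over the four chains. If $u$ is the row vector of all unknowns, then $uH$ lists the values of these forms. Subtracting the forms with $c=2$ from those with $c=3$, and then using $t=1$, shows that $uH=0$ implies $u=0$. So $H$ has full row rank.

**Proposition 5.** *If a polyhedron $P$ coincides with $K(H)$ near the origin, then every min-description of $P$ has size greater than $2^{m/4}$.*

**Proof.** Say that a chain *obeys* a word $a\in\{2,3\}^m$ if $u_{t-1}+a_tu_t+u_{t+1}=0$ for all $t\in[1,m]$. Put $\theta_m=a_m$ and $\theta_t=a_t-1/\theta_{t+1}$. Then $\theta_t>1$ and $a_t=\lceil\theta_t\rceil$, so the numbers $\rho_a=-\theta_1$ are distinct for distinct words. A chain obeys $a$ exactly when $u_{t-1}=-\theta_tu_t$ for all $t$. In that case $u_0=\rho_au_1$, and $u_1$ determines the chain.

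Require the vertical chains to obey $a$ and the horizontal chains to obey $b$. The solutions are the multiples of one vector $u^{ab}$, whose matrix $U$ is

$$
\begin{pmatrix}\rho_a\rho_b&\rho_a\\ \rho_b&1\end{pmatrix}.
$$

*The facets.* The cone $K(H)$ contains the nonnegative orthant, so it is full-dimensional. Let $\lambda=u^{ab}H$, with positive and negative parts $\lambda^+$ and $\lambda^-$. Since $\lambda v=0$ whenever $Hv=0$, the inequality

$$
\ell_{ab}(p,q)=\lambda^-p+\lambda^+q\ge0
$$

is valid. Its face contains the origin, all points $(-v,v)$ with $Hv=0$, and each unit vector whose coefficient in $\ell_{ab}$ is zero.

Fix a right inverse $H^\dagger$ of $H$. For an affine function $g=g_0+g^pp+g^qq$, put $u(g)=(g^q-g^p)H^\dagger$, and let $U(g)$ be its $2\times2$ part. These depend linearly on $g$, and $u(\ell_{ab})=u^{ab}$.

Suppose that $g$ vanishes on the intersection of the faces of $\ell_{ab}$ and $\ell_{a'b'}$. The points just listed show that $g_0=0$, that $g^q-g^p=u(g)H$, and that $u(g)$ annihilates every form (7) annihilated by both $u^{ab}$ and $u^{a'b'}$.

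Take first $(a',b')=(a,b)$. Then $u(g)$ is a multiple of $u^{ab}$. Moreover $g$ has zero coefficients wherever $\ell_{ab}$ does, so $g$ is a multiple of $\ell_{ab}$. Thus $\ell_{ab}$ defines a facet of $K(H)$, and hence a facet $F_{ab}$ of $P$.

An affine function that vanishes on a face of a cone near the origin vanishes on the whole face. With $\eta_a=(1,-\rho_a)^{\mathsf T}$, we therefore have

$$
\begin{aligned}
g=0\text{ on }F_{ab}\cap F_{ab'}&\ \Longrightarrow\ \eta_a^{\mathsf T}U(g)=0,\\
g=0\text{ on }F_{ab}\cap F_{a'b}&\ \Longrightarrow\ U(g)\,\eta_b=0.
\end{aligned} \tag{8}
$$

*An identity on rectangles.* For $b\ne b'$ define

$$
\psi_{bb'}(g)=\frac{U_{10}(g)-\rho_{b'}U_{11}(g)}{\rho_b-\rho_{b'}} .
$$

Then $\psi_{bb'}(\ell_{ab})=1$ and $\psi_{bb'}(\ell_{ab'})=0$.

Let $a\ne a'$ and $b\ne b'$. Suppose that a variable $\pi$ is active for all four facets indexed by $\{a,a'\}\times\{b,b'\}$. Write $\pi^{ab}$ for $\pi^{F_{ab}}$, and put $g=\pi^{ab}-\pi^{ab'}$ and $\tilde g=\pi^{ab}-\pi^{a'b}$. Then

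$$
g-\tilde g=(\pi^{a'b}-\pi^{a'b'})+(\pi^{a'b'}-\pi^{ab'}).
$$

By Proposition 3 and (8), the functional $\eta_{a'}^{\mathsf T}U(\cdot)\eta_{b'}$ vanishes on both brackets. So it takes the same value on $g$ and $\tilde g$. Applying (8) to $g$ and $\tilde g$ themselves, these two values are

$$
(\rho_a-\rho_{a'})(\rho_b-\rho_{b'})\,\psi_{bb'}(g)
\qquad\text{and}\qquad
(\rho_b-\rho_{b'})\big(U_{01}(\tilde g)-\rho_{a'}U_{11}(\tilde g)\big).
$$

Consequently

$$
\psi_{bb'}(\pi^{ab}-\pi^{ab'})=\frac{U_{01}(\tilde g)-\rho_{a'}U_{11}(\tilde g)}{\rho_a-\rho_{a'}}. \tag{9}
$$

The right-hand side does not involve $b'$.

*Counting.* Suppose that the description has size $N\le2^{m/4}$. Choose a set $\mathcal B$ of $N+1$ words. For each variable $\pi$ and each three-element set $T\subseteq\mathcal B$, let

$$
W(\pi,T)=\{a:\ \pi\text{ is active for }F_{ab}\text{ for every }b\in T\}.
$$

There are at most $N\binom{N+1}{3}<N^4\le2^m$ such sets. So some word $a$ is not the sole element of any of them. Fix this word and let $\mathcal F=\{F_{ab}:b\in\mathcal B\}$.

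Let $\pi$ be active for three distinct facets $F_{ab}$, $F_{ab'}$ and $F_{ab''}$ of $\mathcal F$. By the choice of $a$, the set $W(\pi,\{b,b',b''\})$ contains a word $a'\ne a$. Apply (9) with this $a'$, once to $b'$ and once to $b''$. The right-hand sides agree, so (6) holds. Proposition 4 gives $N\ge N+1$, a contradiction. □

### Proofs of Theorems 1 and 2

We first bring $H$ into the form required by Proposition 2. Order the unknowns by giving the successive members of the chains the following positions.

| Chain | Positions of $u_0,u_1,u_2,u_3,\dots$ |
|---|---|
| vertical 0 | $3,\ 1,\ -1,\ -3,\dots$ |
| vertical 1 | $4,\ 2,\ 0,\ -2,\dots$ |
| horizontal 0 | $3,\ 4,\ 6,\ 8,\dots$ |
| horizontal 1 | $1,\ 2,\ 5,\ 7,\dots$ |

Each list continues in steps of two. The positions agree on the shared entries of $U$, and the unknowns fill $[3-2m,2m+2]$. The constants $u_{m+1}$ receive positions just outside this interval.

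For a form (7), let $\tau$ be the least of its three positions. Different pairs of a chain and an index $t$ give different values of $\tau$. The nonzero entries of the form lie in $[\tau,\tau+5]$, and successive ones are at most three positions apart.

Define $A_{kj}=H_{kj}+H_{k-1,j}+H_{k-2,j}$, where missing rows of $H$ are read as zero. The matrix $A$ has $4m+2$ rows. The transformation is triangular, so $\ker A=\ker H$ and $K(A)=K(H)$.

In each column of $A$ the positive entries are consecutive, their sum is at most $15$, and the span lies in $[\tau-1,\tau+8]$. Colour the column by the pair $(\tau\bmod10,\ c)$. Columns of equal colour then have disjoint spans.

After renumbering the rows, Proposition 2 applies with $\sigma=15$, $\chi=20$ and $R=4m+3$, provided $C>20\cdot31=620$. It gives a face $F$ of $\operatorname{conv}(L_{n_0})$, where $n_0=(4m+4)C+1$. By Remark 1 and Proposition 5, every polyhedron that has $F$ as an affine section needs more than $2^{m/4}$ terms.

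For $n\ge n_0$, setting $x_t=C$ and $z_t=1$ for $t>n_0$ exhibits $\operatorname{conv}(L_{n_0})$ as a face of $\operatorname{conv}(L_n)$. This proves Theorem 2.

For Theorem 1 we imitate a unit demand by trades of full size. Start a counter at $1$. If the counter is at least $D$, sell $D$ units and subtract $D$. Otherwise buy $C$ units and add $C$. The counter stays in $[0,C+D-1]$, and each step adds $C$ modulo $C+D$. Since $\gcd(C,D)=1$, it reaches $0$ in fewer than $C+D$ steps. Call this sequence of trades a *withdrawal*.

Arrange the horizon as follows.

- The first $\lceil S/D\rceil$ periods empty the warehouse, selling $D$ units in each except possibly the last.
- Then come $n_0$ rounds. Each consists of one period with a free purchase and no sale, followed by a withdrawal.
- All remaining periods are idle.

Apart from the set-ups of the free purchases, fix each binary variable to $1$ if its trade takes place and to $0$ otherwise. Every one of these requirements sets a valid inequality to equality, so together they define a face of $\operatorname{conv}(X_i)$.

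Use the free purchases and their set-ups as coordinates $(x,z)$ on this face. During round $t$, the stock equals $x_{[1,t]}-t$ plus the counter. Nonnegativity of the stock is therefore equivalent to $x_{[1,t]}\ge t$, and the face is the convex hull of a subset of $L_{n_0}$.

This subset contains all extreme points of $F$. Indeed, by Proposition 2(i), their stock in the rounds never exceeds $(2C-2)+(C+D-1)\le B$. Intersecting the face with $\operatorname{aff}(F)$ thus gives exactly $F$.

Hence more than $2^{m/4}$ terms are needed whenever

$$
n\ge\lceil S/D\rceil+(C+D)\big((4m+4)C+1\big).
$$

Together with Proposition 1, this proves Theorem 1. □

### Proof of Corollary 1

Let $Q$ be the set of vectors $(\lambda',\lambda'')\in\mathbb R_+^{8m}\times\mathbb R_+^{8m}$ whose entries sum to $1$ and for which $\lambda''-\lambda'$ lies in the row space of $H$. This polytope has at most $16m$ facets. Let $f$ be its support function.

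By Farkas' lemma, $K(H)=\{\xi:-f(-\xi)\ge0\}$. Changing signs in a network with $N$ units for $f$ gives a min-description of $K(H)$ of size $2N$. Now apply Proposition 5. □

### Proof of Theorem 3

The argument extends the familiar elimination for difference constraints [16]. Call an integer vector *small* if its entries have absolute value at most $\Delta$, and put $Q=(2\Delta+1)^\omega$. Assign each row of $M$ to the column of its first nonzero entry, and assign zero rows to column 1.

Start with an empty system. For $i=1,\dots,k$, do the following.

1. Add the rows assigned to $i$, and merge.
2. Eliminate $v_i$.
3. Scale each resulting inequality by a positive factor so that its left-hand side is small, and discard it if this is impossible. Then merge again.

At both merges, the left-hand sides are small and supported on $[i,i+\omega-1]$. So at most $Q$ of them are distinct. The first merge creates at most $Q$ terms plus one for each added row. The second creates at most $Q^2/4+Q$ terms. As $Q\ge3$, the total over all steps is at most $m+kQ^2$.

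Every inequality generated holds whenever $Mv\le\beta(\xi)$. It remains to show that nothing necessary is discarded.

Let $\Lambda_i$ be the cone of multipliers $\lambda\ge0$ that are supported on the rows assigned to $[1,i]$ and satisfy $(\lambda M)_j=0$ for $j\le i$. We claim that, for each extreme ray $\lambda$ of $\Lambda_i$, suitably scaled, the system after step $i$ contains an inequality $\lambda Mv\le\pi$ with $\pi\le\lambda\beta$ everywhere.

Consider the cone generated by the extreme rays of $\Lambda_{i-1}$ and the unit vectors of the added rows. Its intersection with the hyperplane $(\lambda M)_i=0$ is $\Lambda_i$. So $\lambda$ is either a generator or a positive combination of two generators on opposite sides of the hyperplane. By induction, the elimination produces an inequality of the required form.

To see that this inequality is kept, let $I$ be the support of $\lambda$. Since $\lambda$ is extreme, the submatrix with rows $I$ and columns $[1,i]$ has rank $|I|-1$. Choose $|I|-1$ independent columns of it. By Cramer's rule, $\lambda$ is proportional to their vector of signed maximal minors. With that scaling, each entry of $\lambda M$ is zero or, up to sign, a subdeterminant of $M$. So $\lambda M$ is small, and the claim follows.

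For $i=k$, the claim and Farkas' lemma show that the final inequality $0\le\pi$ describes the projection. If no inequality remains, the projection is the whole space and the single term $0$ describes it. □

### Proof of Theorem 4

By the max-flow min-cut theorem, $P_q$ is described by nonnegativity and the cut inequalities

$$
\ell_I(c)=c\big(\delta(I\cup\{s\})\big)-1\ge0\qquad I\subseteq[1,q].
$$

This gives the upper bound. Every cut of a complete graph is minimal, so each $\ell_I$ defines a facet $F_I$ [17].

Take a family $\mathcal I$ of $2^{\Omega(q)}$ subsets of $[1,q]$, none contained in the union of two others [18]. For completeness, draw $\lfloor(27/23)^{q/3}\rfloor$ sets, including each element independently with probability $1/3$. A given set is covered by two given others with probability $(23/27)^q$, so the union bound yields such a family.

Let an affine function $g$ vanish on $F_I\cap F_{I'}$. This face contains the incidence vector of the edge $st$, and the unit vector of any edge in neither cut is a recession direction of it. Thus $g$ has coefficient zero on all edges in neither cut.

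If $i,j\in I\setminus I'$ are distinct, the paths $(s,i,t)$ and $(s,i,j,t)$ both lie on this face, and the edge $ij$ is in neither cut. Hence $g$ has the same coefficient on all edges $it$ with $i\in I\setminus I'$.

For distinct $I,I'\in\mathcal I$, fix $i\in I\setminus I'$ and let $\psi_{II'}(g)$ be the coefficient of the edge $it$ in $g$. Then $\psi_{II'}(\ell_I)=1$ and $\psi_{II'}(\ell_{I'})=0$.

Suppose that $\pi$ is active for the facets of three distinct sets $I,I',I''\in\mathcal I$. Choose $j\in I\setminus(I'\cup I'')$. By Proposition 3 and the preceding observations, the two sides of (6) are the coefficients of $jt$ in $\pi^{F_I}-\pi^{F_{I'}}$ and in $\pi^{F_I}-\pi^{F_{I''}}$. They differ by the coefficient of $jt$ in $\pi^{F_{I''}}-\pi^{F_{I'}}$. That coefficient is zero, because $jt$ lies in neither of these two cuts. Proposition 4 shows that the size is at least $|\mathcal I|$. □

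## 4. Final remarks

Theorem 3 explains why the elimination in [2] stays small. In system (47)–(56) of that paper, substitute out $z^2$ and $w^2$, and use the partial sums $Z_t$ and $W_t$ of $z^1$ and $w^1$ as variables. Up to scaling, the nonzero left-hand sides are

$$
Z_t-Z_{t-1},\qquad W_t-W_{t-1},\qquad W_t+Z_{t-1},\qquad Z_t+W_{t-1},\qquad Z_n+W_n .
$$

These are difference constraints in $(Z,-W)$, so $\Delta=1$ and $\omega=4$.

The system defining $K(H)$ has entries of absolute value at most $3$, and it has width $12$ when the forms are ordered by $\tau$. Its subdeterminants are $2^{O(m)}$ by Hadamard's inequality. Proposition 5 therefore shows that the bound in Theorem 3 must grow at least like a positive power of $\Delta$, even at fixed width.

The lower bounds concern exact min-descriptions. They do not exclude good approximations, or separation algorithms that subtract intermediate results. For instance, Hertrich and Sering [19] compute maximum flows with ReLU networks of polynomial size that use negative weights. Theorem 4 shows that the maximum flow value has no input-convex network of polynomial size.

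We have not optimized the threshold $621$, and it remains to determine which small rate limits admit compact min-descriptions. It is also open whether the hulls in Theorem 1 have compact descriptions when a variable may stand for the value of a minimum cut.
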